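\documentclass[11pt]{article}

\usepackage[english]{babel}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumerate}
\usepackage[margin=2cm]{geometry}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\DeclareMathOperator{\diam}{diam}
\newcommand{\vare}{\varepsilon}
\newcommand{\Oh}{\mathcal{O}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}

\begin{document}

\title{TSP with neighborhoods of small total diameter}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\hrulefill

\begin{abstract}
In the Euclidean TSP with neighborhoods (TSPN), we are given $k$ regions in $\R^d$ and ask for a shortest tour that meets all of them. Mitchell's approach to disjoint fat regions in the plane rests on a packing bound: the diameters of the regions inside the bounding box of an optimal tour add up to $\Oh(\log k)$ times its length $L^*$. We ask what a bound of this kind achieves by itself, for polyhedral regions of any shape, size and overlap, in any fixed dimension $d\geq 2$.

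Let $\rho=\sum_P \min\{\diam(P)/L^*,1\}$, and let $n$ be the input size. We find a $(1+\vare)$-approximate tour deterministically in time $2^{\Oh((1/\vare)^{d-1}+(\rho/\vare)^{\kappa})}n^{\Oh(1)}$, where $\kappa=d-1$ for connected regions and $\kappa=d$ for arbitrary ones. Under the randomized Gap-ETH, the exponent is optimal up to a constant factor, already for points and segments in the first case and for regions of at most two points in the second. In particular, $\rho=\Oh((\log k)^{1/\kappa})$ yields a PTAS, and under the same hypothesis no faster growing bound does. A logarithmic bound is then exactly enough for connected regions in the plane.

For connected fat regions in the plane that may overlap but have disjoint inscribed disks, we obtain a PTAS if all diameters are at most $k^{\Oh(1)}L^*$. Without a restriction on the diameters, we show that this case is APX-hard.
\end{abstract}

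\hrulefill

\section{TSP among Regions of Small Total Diameter}

\subsection{Problem Definition and Background}

An instance of the Euclidean TSP with neighborhoods (TSPN) is a set $\cR$ of $k$ regions in $\R^d$. A tour is a closed polygonal curve that meets every region, and $L^*$ is the least length of a tour. We assume $L^*>0$ and write $|C|$ for the length of a curve $C$. The dimension $d\geq2$ is fixed, and the constants in $\Oh(\cdot)$ may depend on it. All regions are polyhedral: each is given as a non-empty finite union of closed simplices, of any dimensions from $0$ to $d$, with rational vertices. The bit size of the input is $n$.

The TSPN is APX-hard in the plane \cite{deberg}, even for segments \cite{efs} and for pairs of points \cite{dror}. Approximation schemes therefore restrict the regions, usually by limiting their overlap and requiring some form of fatness.

\begin{definition}[\cite{mitchell,efms}]
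A region $P$ is \textbf{$\alpha$-fat} if some ball of diameter $\diam(P)/\alpha$ lies in $P$. We fix one such ball and call it the \textbf{core} of $P$. A planar region $P$ is \textbf{$\alpha$-fat$_E$} if it covers at least a $1/\alpha$ fraction of every disk that is centered in $P$ and does not contain $P$.
\end{definition}

Disjoint fat regions of comparable size admit a PTAS \cite{dumi,grigoriev,spirkl}. Chan and Jiang \cite{chan} extended this to doubling metrics and to fat, weakly disjoint regions that fall into a constant number of size classes. For disjoint fat regions of arbitrary sizes in the plane, Mitchell \cite{mitchell} proved a packing lemma: the regions inside the bounding box of an optimal tour have total diameter $\Oh(L^*\log k)$. When a cut of his guillotine subdivision crosses too many regions, he visits them by a segment on the cut, the region-span, and charges it to their diameters.

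Spirkl \cite{spirkl} pointed out three obstacles in this argument. The charge is proportional to the perimeters rather than the diameters. A region-span may lie far from the tour, and connecting it may be expensive or disturb other subproblems. Finally, the external regions, which leave the bounding box, can be distributed among the subproblems in exponentially many ways. Mitchell's revised paper \cite{mitchell-rev} charges bounding boxes instead and marks one region on each span. Beyond the packing lemma, it uses fatness to bound the number of boxes around a point, and disjointness to treat external regions.

This suggests a question that, to our knowledge, has not been considered: \emph{is a bound on the total diameter enough by itself, and how large may it be?} We use the following measure, in which even a huge region counts only once.

\begin{definition}
The \textbf{relative size} of an instance is
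\[
\rho=\sum_{P\in\cR}\min\Big\{\frac{\diam(P)}{L^*},\,1\Big\}.
\]
We put $\kappa=d-1$ if all regions are connected, and $\kappa=d$ otherwise.
\end{definition}

Thus $0\leq\rho\leq k$, and $\rho=0$ is the ordinary Euclidean TSP. For that case, Kisfaludi-Bak, Nederlof and W\k{e}grzycki \cite{knw} improved the dependence on $\vare$ in Arora's scheme \cite{arora} to $2^{\Oh((1/\vare)^{d-1})}$. They also proved that this is optimal under the Gap Exponential Time Hypothesis (Gap-ETH). We show that neighborhoods add a term of order $(\rho/\vare)^\kappa$ to the exponent:

\begin{center}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{l|l|l}
regions & exponent of the running time & PTAS up to\\ \hline
connected & $\Theta\big((1/\vare)^{d-1}+(\rho/\vare)^{d-1}\big)$ & $\rho=\Oh((\log k)^{1/(d-1)})$\\
arbitrary & $\Theta\big((1/\vare)^{d-1}+(\rho/\vare)^{d}\big)$ & $\rho=\Oh((\log k)^{1/d})$
\end{tabular}
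\end{center}

The upper bounds are Theorem~\ref{thm:main}. The lower bounds, which assume the randomized Gap-ETH, follow from Theorem~\ref{thm:lower} and \cite{knw}. Section~\ref{sec:fat} returns to fat regions.

\subsection{Outline of the Algorithm}

The algorithm uses a shifted dissection as in \cite{arora}. Its analysis has four parts:
\begin{enumerate}[(A)]
\item Some regions can be set aside so that every cell of the dissection splits only a few of the others. Any tour of the others can be extended cheaply to all regions.
\item Some nearly optimal tour leaves every cell in one of a small number of ways.
\item Given (A) and (B), dynamic programming finds a good tour of the remaining regions.
\item Every instance can be reduced to instances on a grid of polynomial size.
\end{enumerate}

The main new step is (A), proved in Section~\ref{sec:charge}. It combines the idea of the region-span and its marked region \cite{dumi,mitchell-rev} with Arora's bottom-up patching. The connections to the tour are made only after the dynamic program has finished, so they cannot disturb a subproblem. Statement (B) is a version of the sparsity-sensitive patching of \cite{knw}. Section~\ref{sec:cross} proves it in the form we need, following their charging argument. Statements (C) and (D) are treated in Sections~\ref{sec:dp} and~\ref{sec:loc}.

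\subsection{Grids and Dissections}

In a \textbf{grid instance}, the regions are non-empty subsets of $\{1,\dots,N\}^d$, where $N$ is a power of two. A tour has its vertices on the grid and has a vertex in every region. A region is \textbf{connected} if any two of its points are joined within it by steps of $\ell_\infty$-length $1$. Let $\lambda$ be the sum of the diameters of the regions. Up to the end of Section~\ref{sec:dp}, our aim is the following statement.

\begin{theorem}\label{thm:grid}
Let $m,M\geq2$ be powers of two. For every grid instance, a tour of length at most $(1+\Oh(1/m))L^*+\Oh(\lambda/M)$ can be found in time $2^{\Oh(m^{d-1}+M^\kappa)}(kN)^{\Oh(1)}$.
\end{theorem}

Choose a \textbf{shift} $a\in\{0,\dots,N-1\}^d$ uniformly at random. For a power of two $s$ with $1/m\leq s\leq 2N$, the \textbf{$s$-cubes} are the sets
\[
(\tfrac12,\dots,\tfrac12)-a+s\big(z+[0,1)^d\big),\qquad z\in\Z^d.
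\]
The $2N$-cube with $z=0$ contains the grid and is called the \textbf{root}. The $s$-cubes inside the root with $s\geq1$ are the \textbf{cells}. Unit cells are centered at integer points.

A \textbf{wall} is a hyperplane $H=\{x: x_j=i+\frac12\}$ with $i\in\{1,\dots,N-1\}$. Its \textbf{level} $\ell(H)$ is the largest $s$ such that $H$ contains a facet of an $s$-cube. We have $1\leq\ell(H)\leq N$ and
\begin{equation}\label{eq:level}
\Pr[\ell(H)\geq s]=1/s\qquad(s=1,2,4,\dots,N).
\end{equation}
The $s$-cubes partition $H$ into \textbf{$s$-faces}. The level depends only on $a_j$, whereas the faces depend only on the other coordinates of $a$.

\subsection{Connectivity and the Charging Scheme}\label{sec:charge}

A cube \textbf{splits} a region if the region has points both inside and outside of it. Put $K=M^\kappa$, so that $K\geq M$. The next lemma is the only place where connectedness helps. Its proof is the usual estimate for a tour through points in a cube (compare \cite{few}).

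\begin{lemma}\label{lem:short}
Suppose that an axis-parallel cube with side $s\geq1$ and corners in $(\Z+\frac12)^d$ splits $K+1$ regions. Then a tour of these regions of length $\Oh(sK/M)$ can be found in polynomial time.
\end{lemma}

\begin{proof}
Choose a point of each region inside the cube. A connected region has such a point at distance $\frac12$ from a facet, because it contains a step that leaves the cube. In either case, the chosen points can be taken to lie in at most $2d$ cubes of dimension $\kappa$ and side $s$.

Divide each of these into $M^\kappa=K$ subcubes of side $s/M$, and order the subcubes so that consecutive ones are adjacent. Visiting the points in this order takes length $\Oh(sK/M)$. Joining the resulting paths into a tour adds $\Oh(s)$.
\end{proof}

Order the regions by increasing diameter, breaking ties once and for all.

\begin{definition}
A \textbf{bundle} is a set of $K+1$ regions together with a tour $C$ of them. Its first region $A$ is its \textbf{anchor}, and its \textbf{cost} is $|C|+2\diam(A)$. To \textbf{use} the bundle means to drop its other $K$ regions from the instance.
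\end{definition}

The tour $C$ plays the role of the region-span, and the term $2\diam(A)$ pays for connecting it. If $A$ is at least as large as the cube that splits the bundle, we charge the connection to the dropped regions. Otherwise we charge it to the cube. The two cases are handled one after the other.

\begin{lemma}\label{lem:thin}
For every shift $a$, a non-empty set $\cR_a\subseteq\cR$ can be computed in time $(kN)^{\Oh(1)}$ such that:
\begin{enumerate}[(i)]
\item every cell splits $\Oh(K)$ regions of $\cR_a$;
\item every tour of $\cR_a$ can be extended in polynomial time to a tour of $\cR$ by adding length at most $c_a$, where $c_a$ does not depend on the tour and $\mathbb{E}[c_a]=\Oh(\lambda/M)$.
\end{enumerate}
\end{lemma}

\begin{proof}
\emph{First phase.} Consider all axis-parallel cubes that meet the grid, have corners in $(\Z+\frac12)^d$, and have side $s\in\{1,2,4,\dots,N\}$. As long as one of them splits $K+1$ remaining regions of diameter at least $s$, form a bundle from these by Lemma~\ref{lem:short} and use it.

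Each of the $K$ dropped regions has diameter at least $\diam(A)\geq s$. Hence the cost $\Oh(sK/M)+2\diam(A)$ is $\Oh(1/M)$ times the sum of their diameters. No region is dropped twice in this phase, so its total cost is $\Oh(\lambda/M)$. The set $\cR'$ of remaining regions does not depend on the shift.

\emph{Second phase.} Fix a point $p_\Gamma$ in every $\Gamma\in\cR'$. A region \textbf{straddles} a wall if it has points on both sides of it. We treat each wall $H$ separately, ignoring what happens on the other walls. Initially, all regions of $\cR'$ that straddle $H$ are active. Let $t_H$ be their number.

For $s=1,2,4,\dots,N$ in turn, and for every $s$-face $F$ of $H$, repeat the following as long as possible. Take $K+1$ active regions $\Gamma$ of diameter less than $s$ whose points $p_\Gamma$ project orthogonally into $F$. Form a bundle \textbf{of size $s$} from them, and deactivate all of them except the anchor. All these choices are made without reference to $\ell(H)$. Afterwards, use exactly the bundles of size at most $\ell(H)$.

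Enlarge $F$ about its center by a factor of $3$, and consider a cube of side $3s$ that has this enlargement as a facet. It splits all regions of the bundle, since they straddle $H$ and have diameter less than $s$. So Lemma~\ref{lem:short} applies, and the bundle costs $\Oh(sK/M)+2s=\Oh(sK/M)$.

Condition on the faces of $H$. This determines the bundles on $H$, of which there are at most $t_H/K$. By \eqref{eq:level}, a bundle of size $s$ is used with probability $1/s$. The expected cost on $H$ is therefore $\Oh(t_H/M)$. A region $\Gamma$ straddles at most $d\cdot\diam(\Gamma)$ walls, so $\sum_H t_H\leq d\lambda$.

Let $\cR_a$ consist of the regions that are not dropped by any used bundle, and let $c_a$ be the total cost of the used bundles. The first region in the order is never dropped, and we have shown that $\mathbb{E}[c_a]=\Oh(\lambda/M)$.

To prove (i), let $Q$ be a cell of side $s\leq N$; the root splits nothing. By the first phase, $Q$ splits at most $K$ regions of $\cR_a$ of diameter at least $s$. Let $\Gamma\in\cR_a$ be a smaller region split by $Q$. It straddles one of the at most $2d$ walls $H$ that contain a facet of $Q$, and $p_\Gamma$ projects into this facet or a neighboring $s$-face. As $\ell(H)\geq s$, all bundles of size at most $s$ on $H$ are used. Hence $\Gamma$ is still active on $H$ after round $s$. At that time, each $s$-face has at most $K$ active regions of diameter less than $s$. In total, $Q$ splits at most $(1+2d\cdot3^{d-1})K$ regions of $\cR_a$.

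To prove (ii), go through the used bundles of both phases in the order of their anchors. The anchor $A$ of the current bundle either belongs to $\cR_a$ or was dropped by a used bundle with an earlier anchor. In both cases the current tour already visits $A$. Insert a detour from that point to the point where $C$ visits $A$, around $C$, and back. Its length is at most the cost of the bundle.
\end{proof}

\subsection{Crossings}\label{sec:cross}

The centers of the $s$-cubes in the root, for $1/m\leq s\leq2N$, are called \textbf{sites}. Different cubes have different centers. A site \textbf{belongs} to a cell $Q$ if its cube is contained in $Q$. For a multigraph $G$ on a set of sites, the \textbf{interface} of $Q$ is the set of vertices that belong to $Q$ and have a neighbor that does not. We call $G$ Eulerian if it is connected and all its degrees are even.

\begin{lemma}[after \cite{knw}]\label{lem:cross}
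For every shift and every cell $Q$, one can list in time $2^{\Oh(m^{d-1})}N^{\Oh(1)}$ a family $\cI(Q)$ of sets, each consisting of $\Oh(m^{d-1})$ sites belonging to $Q$, with the following property. For every closed polygonal curve $T$ with vertices on the grid, there are Eulerian multigraphs $G_a$ on sites, one for each shift, such that:
\begin{enumerate}[(i)]
\item $G_a$ contains the vertices of $T$, and its expected length is at most $(1+\Oh(1/m))|T|$;
\item the interface of every cell $Q$ is in $\cI(Q)$;
\item every vertex belonging to a unit cell is its center or lies in its interface, and no edge has more than two copies.
\end{enumerate}
\end{lemma}

\begin{proof}
Each edge of $T$ runs through a sequence of unit cells in which consecutive cells share a facet. If it meets several walls at one point, we pass them in any order. Call each step of such a sequence a \textbf{crossing}. There are at most $\sqrt d\,|T|$ crossings.

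For each crossing, choose two $(1/m)$-cubes, one in each of its two unit cells, that share a facet containing the crossing point. Route $T$ through their centers, at cost $\Oh(1/m)$. Now every edge either represents a crossing or joins two sites belonging to one unit cell. None of this depends on the shift. The $s$-face of a crossing is the $s$-face that contains the shared facet.

Fix an order of the crossings on each wall $H$. For a crossing $c$ on $H$, let $\pi(c)$ be the largest $s\leq N$ such that $c$ is the first crossing of its $s$-face, and let $\pi(c)=0$ if there is no such $s$. Write $\ell=\ell(H)$. We call $c$ a \textbf{leader} if $\pi(c)\geq\ell/m$, and in that case we put
\[
b(c)=\begin{cases}1/m&\text{if }\pi(c)\geq\ell,\\[2pt]
\max\big\{1/m,\ \ell^2/(m^2\pi(c))\big\}&\text{otherwise.}\end{cases}
\]
This is a power of two and at most $\ell/m$. The \textbf{bridge} of $c$ is the edge between the centers of the two $b(c)$-cubes that share the $b(c)$-face of $c$.

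Joining the center of every cube to the center of its parent gives a tree on the sites. In this tree, two sites whose cubes lie in a common $s$-cube have distance $\Oh(s)$. Reroute every crossing over the bridge of the leader of its $(\ell/m)$-face, using tree paths on both sides of $H$. Then delete pairs of parallel edges until no edge has more than two copies. The result is Eulerian.

To bound the length of the union of the new edges, add the crossings in their order. A leader contributes $\Oh(b(c))$. Any other crossing with $\pi(c)>0$ shares its $2\pi(c)$-face with an earlier crossing. The two have the same leader, so $c$ contributes $\Oh(\pi(c))$. A crossing with $\pi(c)=0$ contributes nothing. Now condition on the faces of $H$, which fixes $\pi=\pi(c)$. For $\pi>0$, \eqref{eq:level} bounds the expected contribution of $c$ by a constant times
\[
\frac1m+\sum_{\ell\leq m\pi}\frac1\ell\cdot\frac{\ell^2}{m^2\pi}+\sum_{\ell>m\pi}\frac{\pi}{\ell}\ \leq\ \frac4m ,
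\]
where $\ell$ runs over powers of two. This proves (i).

An edge with exactly one end belonging to $Q$ is either the tree edge from the center of $Q$ to that of its parent, or a bridge across a facet of $Q$. A facet of $Q$ in a wall $H$ lies in a single $\ell$-face, where $\ell=\ell(H)$. This face has at most $m^{d-1}$ bridges, and we count the possibilities for them.

At most one leader in the face has $\pi(c)\geq\ell$, and its bridge has at most $(mN)^{d-1}$ positions. For $1\leq i\leq\log_2m$, each of the $2^{i(d-1)}$ subfaces of side $\ell/2^i$ contains at most one leader with $\pi(c)=\ell/2^i$. For this leader, $b(c)$ is determined by $i$, and $\pi(c)/b(c)\leq(m/2^i)^2$. So the subface offers at most $1+(m/2^i)^{2(d-1)}$ options. The binary logarithm of the product of these numbers is at most
\[
\sum_{i=1}^{\log_2m}2^{i(d-1)}\big(1+2(d-1)(\log_2m-i)\big)=\Oh(m^{d-1}).
\]
For every combination of options on the at most $2d$ faces, take the center of $Q$ and the ends of bridges that belong to $Q$. Let $\cI(Q)$ consist of all subsets of these sets. This family does not depend on $T$, and (ii) holds.

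Finally, follow an Euler tour and skip every vertex that violates (iii). All neighbors of such a vertex belong to its unit cell, so no interface changes, and the length does not grow. Delete loops and surplus pairs of parallel edges.
\end{proof}

\subsection{Dynamic Programming}\label{sec:dp}

As in \cite{knw}, we avoid listing all connection patterns by using representative sets.

\begin{theorem}[{\cite[Theorem 3.7]{bckn}}]\label{thm:rank}
Let $\mathcal A$ be a set of partitions of a finite set $U$, with non-negative integer weights. In time $|\mathcal A|\,2^{\Oh(|U|)}$, one can find $\mathcal A'\subseteq\mathcal A$ with $|\mathcal A'|\leq2^{|U|}$ and the following property. If $p\in\mathcal A$ and a partition $q$ of $U$ have finest common coarsening $\{U\}$, then so do $p'$ and $q$ for some $p'\in\mathcal A'$ whose weight is at most that of $p$.
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{thm:grid}]
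Distinct sites have distance at least $1/(2m)$. We round all distances up to multiples of $1/m^2$, which loses a factor of at most $1+2/m$. We try every shift $a$ and every grid point $r$, the latter as a guess for a vertex of the tour.

A \textbf{partial solution} for a cell $Q$ is a multigraph on sites belonging to $Q$, together with a set $U$ of its vertices, called terminals. We require that every component contains a terminal, that every vertex of odd degree is a terminal, and that every region of $\cR_a$ contained in $Q$ contains a vertex. Its \textbf{type} consists of $U$, the set of vertices of odd degree, and the set of regions of $\cR_a$ that are split by $Q$ and contain a vertex.

We compute a list of partial solutions for every cell, from the bottom up:
\begin{enumerate}
\item For a unit cell, start with all edgeless graphs on a set of $\cI(Q)$, with or without the center, and make all vertices terminals. For a larger cell, start with all unions of one listed solution from each child, with or without the center of $Q$ as a further isolated terminal.
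\item For one pair of terminals after another, branch into adding $0$, $1$ or $2$ copies of the edge between them.
\item In all possible ways, shrink $U$ to a subset that consists of a set of $\cI(Q)$ and, if $r$ belongs to $Q$, of $r$.
\end{enumerate}
Graphs that are not partial solutions are discarded. After steps 1 and 3, and after each pair in step 2, we prune the solutions of each type by Theorem~\ref{thm:rank}. Here a solution is represented by the partition of $U$ into components, weighted by its length.

At the root, take the shortest solution with $U=\{r\}$, if there is one. It is connected. It has no vertex of odd degree, since $r$ cannot be the only one. It therefore yields a tour of $\cR_a$, which we extend by Lemma~\ref{lem:thin}. We output the best tour found.

We always have $|U|=\Oh(m^{d-1})$. By Lemmas~\ref{lem:thin} and~\ref{lem:cross}, each cell has $2^{\Oh(m^{d-1}+K)}N^{\Oh(1)}$ types. A cell has at most $2^d$ children, so the running time is as claimed.

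For the length, apply Lemma~\ref{lem:cross} to an optimal tour of the whole instance $\cR$. This tour does not depend on $a$; let $r$ be one of its vertices. Assign each edge of $G_a$ to the smallest cell to which both its ends belong. Then $G_a$ prescribes a choice in every step. In step 1 we take its vertices, in step 2 the edges assigned to $Q$, and in step 3 the interface of $Q$. The ends of an edge assigned to $Q$ are indeed terminals in step 2: unless $Q$ is a unit cell, each of them is the center of $Q$ or lies in the interface of a child.

Following these choices, we maintain listed partial solutions which, together with the unprocessed vertices and edges of $G_a$, form an Eulerian multigraph that visits $\cR_a$ and is no longer than $G_a$. Unprocessed edges meet these solutions only in terminals.

The prescribed choice is never discarded. A region inside $Q$ can only be visited by a site belonging to $Q$. A vertex that is not a terminal has no unprocessed edges, so its degree is even. A component without a terminal would be disconnected from $r$.

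If our solution is pruned, let $q$ be the partition of $U$ given by the components of the rest of the multigraph. Theorem~\ref{thm:rank} provides a surviving solution of the same type that is no longer and also forms a connected graph with the rest. Having the same type, it preserves the parities and the visited regions, so we continue with it.

The tour found for $a$ and $r$ is thus no longer than $G_a$ plus $c_a$. Averaging over $a$ completes the proof.
\end{proof}

\subsection{Localization and External Regions}\label{sec:loc}

We return to polyhedral regions. Suppose that a rational number $L\geq L^*$ is known. Put $J=\lceil k/\vare\rceil$, $\delta=L/J$ and $B=[-\frac12,\frac12]^d$. For $x\in\R^d$, let
\[
\Gamma_x(P)=\{z\in\Z^d:\ x+\delta(z+B)\text{ meets }P\}.
\]
This set has diameter at most $\diam(P)/\delta+\sqrt d$, and it is connected if $P$ is.

\begin{lemma}\label{lem:loc}
A set $X\subseteq\R^d$ with the following property can be computed in time $(n/\vare)^{\Oh(1)}$. For some $x\in X$, there are points $z_P\in\Gamma_x(P)$ with $\|z_P\|_\infty\leq J$, one of which is the origin, that have a tour of length at most $L^*/\delta+k\sqrt d$.
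\end{lemma}

\begin{proof}
Consider the polytopes $S-\delta(z+B)$, where $S$ is a simplex of the input and $z\in\Z^d$ has $\|z\|_\infty\leq J$. Let $X$ contain every point that is the unique intersection of $d$ of their facet hyperplanes.

Let an optimal tour visit $P$ at a point $p_P$ of the simplex $S_P$, and let $x_0$ be one of these points. Round $(p_P-x_0)/\delta$ to a nearest integer point $z_P$. The points $z_P$ satisfy the bounds on norm and length. The polytope $\bigcap_P\big(S_P-\delta(z_P+B)\big)$ contains $x_0$, so it has a vertex $x$. Then $x\in X$, and $z_P\in\Gamma_x(P)$ for every $P$.
\end{proof}

\begin{lemma}\label{lem:additive}
Given $L\geq L^*$, a tour of length at most $L^*+\Oh(\vare L)$ can be found in time $2^{\Oh((1/\vare)^{d-1}+(\rho/\vare)^\kappa)}n^{\Oh(1)}$.
\end{lemma}

\begin{proof}
We may assume that $\vare$ is smaller than a suitable constant. Let $Z=\{-2J,\dots,2J\}^d$, and let $\partial Z$ be its outermost layer. For each $x\in X$ we form a grid instance on $Z$, translated into a grid of side $N=\Oh(J)$. A region $P$ is represented by $\Gamma_x(P)$ if this set lies in $Z$, and by $(\Gamma_x(P)\cap Z)\cup\partial Z$ otherwise. Adding $\partial Z$ keeps connected regions connected. We also add the region $\{0\}$.

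The number $\rho_L=\sum_P\min\{\diam(P)/L,1\}$ is at most $\rho$, and it can be estimated from the input. Apply Theorem~\ref{thm:grid} with $m=\Theta(1/\vare)$ and $M=\Theta(1+\rho_L/\vare)$. If the resulting tour visits all sets $\Gamma_x(P)$, map it back by $z\mapsto x+\delta z$ and add a detour of length at most $\delta\sqrt d$ to each region. The detours have total length $\Oh(\vare L)$. We return the best tour obtained.

Consider the point $x$ of Lemma~\ref{lem:loc}. If $\Gamma_x(P)\not\subseteq Z$, then $\Gamma_x(P)$ has diameter more than $J$, since it contains $z_P$. So in all cases the set representing $P$ has diameter $\Oh(\min\{\diam(P)/\delta,J\}+1)$. Consequently $\lambda=\Oh(\rho_LJ+k)=\Oh((\rho_L+\vare)J)$, and the grid tour has length at most $L^*/\delta+\Oh(\vare J)$. This is less than $4J$. As the tour contains the origin, it cannot reach $\partial Z$. It therefore visits every $\Gamma_x(P)$.
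\end{proof}

\subsection{Result}

It remains to find a suitable $L$.

\begin{theorem}\label{thm:main}
Let $d\geq2$ be fixed. Given $\vare\in(0,1]$ and polyhedral regions in $\R^d$ with $L^*>0$, a tour of length at most $(1+\vare)L^*$ can be found deterministically in time
\[
2^{\Oh\left((1/\vare)^{d-1}+(\rho/\vare)^{\kappa}\right)}\,n^{\Oh(1)},
\]
where $\kappa=d-1$ if all regions are connected and $\kappa=d$ otherwise. The algorithm does not need to know $\rho$. In particular, instances with $\rho=\Oh((\log k)^{1/\kappa})$ admit a PTAS.
\end{theorem}

\begin{proof}
Start with the length $L$, rounded up, of a tour through one vertex of each region. After dividing $\vare$ by a constant, Lemma~\ref{lem:additive} gives a tour and a rational upper bound $L'\leq L^*+\vare L/4$ on its length. If $L'\leq L/2$, halve $L$ and repeat; we still have $L\geq L^*$. Otherwise $L/2<L^*+L/4$. Then $L<4L^*$, and so $L'\leq(1+\vare)L^*$.

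The length $L^*$ is at least the smallest side of an axis-parallel cube that meets all regions. This side is positive, and for the right choice of one simplex per region it is the optimum of a linear program of polynomial size. Hence $L^*\geq2^{-n^{\Oh(1)}}$, and there are only polynomially many repetitions.
\end{proof}

\section{Segments and Point Pairs}

We now show that the term $(\rho/\vare)^\kappa$ is necessary. For connected regions, this holds even under two restrictions considered in \cite{spirkl}, convexity and a bounded ratio of perimeter to diameter.

As in earlier hardness proofs \cite{deberg,efs}, we reduce from vertex cover and represent each edge by a region. The additional task is to fit a graph with $\nu$ vertices into a cube of side $\Oh(\nu^{1/\kappa})$ without creating cheap ways to visit many regions. For segments, we do this by placing the vertices at random.

\subsection{Preliminaries}

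The \textbf{randomized Gap-ETH} \cite{dinur,mr} asserts the following for some constant $\eta>0$. Given a 3-CNF formula with $h$ variables and $\Oh(h)$ clauses, no randomized algorithm with running time $\Oh(2^{\eta h})$ can distinguish whether it is satisfiable or every assignment violates an $\eta$ fraction of the clauses.

The reductions of Papadimitriou and Yannakakis \cite{py} from this problem to vertex cover in graphs of bounded degree have linear size and preserve a constant gap. So there are constants $\Delta$ and $\gamma\in(0,1]$ for which the hypothesis rules out time $2^{c_0\nu}\nu^{\Oh(1)}$, for some $c_0>0$, for the following problem.

\begin{quote}
\textbf{Gap vertex cover.} Given a graph $G$ with $\nu$ vertices and maximum degree at most $\Delta$, and an integer $t\leq\nu$, decide whether its vertex cover number $\tau$ satisfies $\tau\leq t$ or $\tau\geq t+\gamma\nu$.
\end{quote}

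For suitable $\Delta$ and $\gamma$, this problem is also NP-hard, by the PCP theorem \cite{almss}. Subdividing every edge twice increases $\tau$ by exactly the number of edges. After adjusting the constants, we may therefore assume that $G$ is triangle-free and comes with a partition into independent sets $V_1,V_2,V_3$.

\begin{definition}
A \textbf{loop} is the boundary of a two-dimensional axis-parallel rectangle with corners in $\frac14\Z^d$. A \textbf{layout} of $G$ consists of a point $x_v$ for every vertex, a region $P_e$ containing $x_u$ and $x_v$ for every edge $e=uv$, and pairwise disjoint loops, such that:
\begin{enumerate}[(a)]
\item every $x_v$ has distance $\frac14$ from some loop, and the loops can be joined into a connected set by segments of total length $o(\nu)$;
\item after deleting a suitable set of at most $\gamma\nu/4$ edges, the following holds for every curve $C$ with both ends on loops: the edges whose regions meet $C$ can be covered by at most $2|C|$ vertices.
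\end{enumerate}
\end{definition}

Let $L_0$ be the total length of the loops, and let $\sigma\leq\gamma/8$ be a power of two. The instance of the layout consists of the regions $P_e$ and of the $L_0/\sigma$ points of $\sigma\Z^d$ on the loops, each as a region of its own.

\begin{lemma}\label{lem:layout}
This instance satisfies $L^*\geq L_0$ and
\[
L_0+\frac\tau2-\frac{\gamma\nu}4\ \leq\ L^*\ \leq\ L_0+\frac\tau2+o(\nu).
\]
\end{lemma}

\begin{proof}
For the upper bound, traverse each loop once and each joining segment twice. Add a detour of length $\frac12$ to $x_v$ for every vertex $v$ of a minimum cover.

For the lower bounds, cut a tour into $L_0/\sigma$ pieces at one visit to each point region. Every piece has length at least $\sigma$. Let $\tau_i$ be the vertex cover number of the undeleted edges whose regions meet the $i$th piece. By (b), this piece has length at least $\max\{\sigma,\tau_i/2\}\geq\sigma+(\frac12-\sigma)\tau_i$. Since $\sum_i\tau_i\geq\tau-\gamma\nu/4$, the tour has length at least $L_0+\tau/2-\sigma\tau-\gamma\nu/8$, and $\sigma\tau\leq\gamma\nu/8$.
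\end{proof}

\subsection{Layouts}

\begin{lemma}\label{lem:pairs}
The graph $G$ has a layout with $L_0=\Oh(\nu)$ in which every $P_e$ is a pair of points at distance $\Oh(\nu^{1/d})$.
\end{lemma}

\begin{proof}
Let $q=\lceil\nu^{1/d}\rceil$. Choose distinct points $x_v\in\{1,\dots,q\}^d$ and put $P_{uv}=\{x_u,x_v\}$. The loops are the boundaries of
\[
[0,q+1]\times[y_2-\tfrac14,y_2+\tfrac14]\times\{(y_3,\dots,y_d)\},\qquad y_2,\dots,y_d\in\{1,\dots,q\}.
\]
They have total length $\Oh(q^d)$ and can be joined at cost $\Oh(q^{d-1})$. Every $x_v$ has distance at least $\frac14$ from all loops. So a curve with ends on loops that passes through $j\geq1$ of the points $x_v$ has length at least $j-\frac12\geq j/2$. This gives (b) without deleting any edges.
\end{proof}

\begin{lemma}\label{lem:segments}
There is a randomized polynomial-time construction that, with probability at least $9/10$, yields a layout of $G$. It always has $L_0=\Oh(\nu)$, and every $P_e$ is a segment of length $\Oh(\nu^{1/(d-1)})$.
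\end{lemma}

\begin{proof}
Let $q=\lceil A\nu^{1/(d-1)}\rceil$ for a large constant $A$. On the boundary of the cube $W=[0,3q]^d$, consider the three patches
\[
\{0\}\times[q,2q]^{d-1},\qquad\{3q\}\times[q,2q]^{d-1},\qquad[q,2q]\times\{0\}\times[q,2q]^{d-2}.
\]
For $v\in V_i$, let $x_v$ be a uniformly random integer point of the $i$th patch, independently for all $v$. Let $P_{uv}$ be the segment from $x_u$ to $x_v$. The loops are the boundaries of $[-\frac14,3q+\frac14]^2\times\{y\}$ for $y\in\{q,\dots,2q\}^{d-2}$. They have total length $\Oh(q^{d-1})$ and can be joined at cost $\Oh(q^{d-2})$, so (a) holds. In the rest of the proof, the implied constants do not depend on $A$.

We first show that $P_{uv}$ meets a fixed ball of radius $1+\sqrt d$ with probability $\Oh(q^{1-d})$. By symmetry, it suffices to consider the half of the segment next to $x_u$. Fix $x_v$. Its distance $h$ from the hyperplane of the patch of $u$ is at least $q$. Consider the points of $W$ within distance $h/2$ of this hyperplane. On this convex set, the central projection from $x_v$ onto the hyperplane is $\Oh(1)$-Lipschitz. It maps the half segment to $x_u$. So the half segment can meet the ball only if $x_u$ lies in a fixed set of diameter $\Oh(1)$, which has probability $\Oh(q^{1-d})$.

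Call a matching of $j\geq2$ edges \textbf{crowded} if some curve of length at most $j$ meets $\partial W$ and all $j$ segments. Such a curve can be traversed by a walk of length at most $2j$ that starts on $\partial W$. Sample the walk at unit steps and round to $\Z^d$. This gives $2j+1$ points such that the balls of radius $1+\sqrt d$ around them cover the curve. There are $\Oh(q^{d-1})$ choices for the first point and $\Oh(1)$ for each further one.

For a fixed sequence of points, a segment meets one of the balls with probability $\Oh(jq^{1-d})$. For the edges of a matching, these events are independent. There are at most $(\Delta\nu)^j/j!$ matchings of size $j$, and $j^j/j!\leq e^j$. Hence the expected number of crowded matchings is at most
\[
q^{d-1}\sum_{j\geq2}\theta^j,\qquad\text{where }\theta=\frac{C_1\Delta\nu}{q^{d-1}}\leq\frac{C_1\Delta}{A^{d-1}}
\]
and $C_1$ depends only on $d$. For large $A$, this is at most $2\theta^2q^{d-1}=2\theta C_1\Delta\nu\leq\gamma\nu/40$. With probability at least $9/10$, there are thus at most $\gamma\nu/4$ crowded matchings. For (b), delete one edge from each. The deletion is only part of the analysis, so we do not have to find these matchings.

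Now let $C$ be a curve that meets an undeleted segment and whose ends have distance at least $\frac14$ from $W$. Then $|C|\geq\frac12$, and $C$ meets $\partial W$. So the undeleted edges whose segments meet $C$ contain no matching of size $\max\{2,\lceil|C|\rceil\}$. If $|C|\leq2$, they form a star, because $G$ is triangle-free, and one vertex covers them. Otherwise, a maximal matching among them has fewer than $|C|$ edges, and its vertices cover them.
\end{proof}

\subsection{Result}

\begin{theorem}\label{thm:lower}
Assume the randomized Gap-ETH, and let $d\geq2$. Consider either instances consisting of points and segments, with $\kappa=d-1$, or instances whose regions have at most two points, with $\kappa=d$. There are constants $c,\vare_0>0$ such that:
\begin{enumerate}
\item for no fixed $\vare\in(0,\vare_0]$ is there a $(1+\vare)$-approximation algorithm with running time $2^{c(\rho/\vare)^\kappa}n^{\Oh(1)}$;
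\item for no fixed $\rho_0>0$ is there an approximation scheme for the instances with $\rho\leq\rho_0$ that has running time $2^{c(\rho_0/\vare)^\kappa}n^{\Oh(1)}$;
\item if $g(k)/(\log k)^{1/\kappa}\to\infty$, there is no polynomial-time $(1+\vare_0)$-approximation algorithm for the instances with $\rho\leq g(k)$.
\end{enumerate}
\end{theorem}

\begin{proof}
Take the layout of Lemma~\ref{lem:segments} or Lemma~\ref{lem:pairs}, respectively. Add one more loop in the half-space $x_1\leq-1$, at distance $\Oh(1)$ from another loop. This is still a layout, since the proofs of (b) only used that the ends of the curve have distance at least $\frac14$ from $W$, or from the points $x_v$. If $\vare\leq\vare_0$ for a small constant $\vare_0$, we can choose the length of the new loop so that
\[
\frac{\gamma\nu}{16\vare}\ \leq\ L_0\ \leq\ \frac{\gamma\nu}{8\vare}-\nu .
\]

If $\tau\leq t$, then by Lemma~\ref{lem:layout} a $(1+\vare)$-approximate tour has length at most $L_0+t/2+\gamma\nu/8+o(\nu)$. If $\tau\geq t+\gamma\nu$, every tour has length at least $L_0+t/2+\gamma\nu/4$. For large $\nu$, an approximate tour therefore decides gap vertex cover.

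There are $\Oh(\nu)$ regions of diameter $\Oh(\nu^{1/\kappa})$, and all other regions are points. Since $L^*\geq L_0$, we obtain
\begin{equation}\label{eq:rho}
(\rho/\vare)^\kappa\leq C_2\nu,
\end{equation}
where $C_2$ does not depend on $\vare$ or $\sigma$. Choose $c<c_0/(2^\kappa C_2)$.

For the first two statements, let $\sigma$ be constant. The instance then has size polynomial in $\nu/\vare$, and the first statement follows from \eqref{eq:rho}. For the second, choose a rational $\vare$ with $C_2\nu\leq(\rho_0/\vare)^\kappa\leq2^\kappa C_2\nu$. For large $\nu$ we have $\vare\leq\vare_0$, and \eqref{eq:rho} gives $\rho\leq\rho_0$. The scheme would run in time $2^{c_0\nu}\nu^{\Oh(1)}$.

For the third statement, take $\vare=\vare_0$ and $\sigma=2^{-\lceil\beta\nu\rceil}$ with a constant $\beta>0$. Then $k\geq2^{\beta\nu}$ and $n\leq2^{\beta\nu}\nu^{\Oh(1)}$. By \eqref{eq:rho}, we have $\rho\leq\vare_0(C_2\beta^{-1}\log_2k)^{1/\kappa}\leq g(k)$ for large $\nu$. If $\beta$ is small enough, a polynomial-time algorithm would decide gap vertex cover in time $2^{c_0\nu}\nu^{\Oh(1)}$.
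\end{proof}

The other term in Theorem~\ref{thm:main}, $(1/\vare)^{d-1}$, is needed already for points \cite[Theorem 1.1]{knw}.

\section{Fat Regions}\label{sec:fat}

To apply Theorem~\ref{thm:main} to a class of regions, one only needs a packing lemma for it.

\begin{corollary}\label{cor:fat}
Let $\alpha$ be fixed. For connected polyhedral regions, a $(1+\vare)$-approximate tour can be found
\begin{enumerate}
\item in time $2^{\Oh((1/\vare)^{d-1})}n^{\Oh(1)}$, if the regions are $\alpha$-fat with disjoint cores and their diameters are within a constant factor of each other;
\item in time $k^{\Oh(1/\vare)}n^{\Oh(1)}$, if $d=2$ and the regions are $\alpha$-fat with disjoint cores and have diameter at most $k^{\Oh(1)}L^*$;
\item in time $k^{\Oh(1/\vare)}n^{\Oh(1)}$, if $d=2$ and the regions are disjoint and $\alpha$-fat$_E$.
\end{enumerate}
\end{corollary}

\begin{proof}
We use the volume argument of \cite{mitchell}. The cores of the regions with diameter in $[D,2D)$ lie within distance $2D$ of an optimal tour. This neighborhood has volume $\Oh(D^{d-1}(L^*+D))$. So there are $\Oh(1+L^*/D)$ such regions, and they contribute $\Oh(1)$ to $\rho$. The regions of diameter below $L^*/k$ contribute at most $1$ together. Hence $\rho=\Oh(1)$ in the first case and $\rho=\Oh(\log k)$ in the second.

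A path that meets $j$ disjoint $\alpha$-fat$_E$ regions of diameter at least $D$ has length at least $(j/\alpha-1)\pi D/4$ (\cite{efms}, see also \cite{spirkl}). Apply this with $D=L^*,L^*/2,L^*/4,\dots$ until $D\leq L^*/k$. It gives $\rho=\Oh(\log k)$ in the third case.
\end{proof}

In the first case, the dependence on $\vare$ is the same as for points. The third case was left open in \cite{spirkl}; disjoint fat regions are also the subject of \cite{mitchell-rev}. For the second case, the conference version \cite{mitchell} announces a PTAS without any bound on the diameters. Unless $\mathrm{P}=\mathrm{NP}$, some bound is necessary. The construction uses exponentially growing external regions, as does Spirkl's example \cite{spirkl}.

\begin{theorem}\label{thm:fat}
The TSPN is APX-hard for connected $3$-fat regions in the plane with pairwise disjoint cores.
\end{theorem}

\begin{proof}
Let $G$ have vertices $1,\dots,\nu$ and edges $e_1,\dots,e_h$. Put $x_v=(v,0)$ and $X_i=3^i(\nu+h)$. The only loop is the boundary of $[0,\nu]\times[-\frac12,-\frac14]$. The region of $e_i=uv$ is
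\[
\big(\{u,v\}\times[0,i]\big)\ \cup\ \big([0,X_i]\times\{i\}\big)\ \cup\ \big([X_i,2X_i]\times[i-X_i,i]\big).
\]
It is connected and has diameter at most $\sqrt5X_i$. Its square contains a disk of diameter $X_i$, and the squares are pairwise disjoint.

We check (b) for a curve $C$ with ends on the loop. If $|C|\geq\nu/2$, we may take all vertices. Otherwise $C$ misses the squares. Suppose that it meets $j_1$ of the rays $\{v\}\times[0,\infty)$ and $j_2$ of the horizontal segments. Then $j_1+j_2$ vertices cover the edges in question, and we have $j_1\leq|C|+\frac12$ and $j_2\leq|C|/2$. If $j_2\geq1$, then $|C|\geq2$. If $j_2=0$ and $j_1\geq1$, then $|C|\geq\frac12$. In all cases $j_1+j_2\leq2|C|$.

Replace each point region on the loop by a square of side $\sigma/\nu$ around it, where $\sigma$ is constant. These squares are disjoint from all other regions, and $L^*$ changes by $\Oh(1)$. All coordinates have $\Oh(\nu)$ bits, and $L_0=\Oh(\nu)$. By Lemma~\ref{lem:layout}, approximating $L^*$ within some constant factor greater than $1$ decides gap vertex cover.
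\end{proof}

\section{Conclusion}

A bound on the total diameter of the regions suffices for an approximation scheme, with no assumption on fatness, perimeter or overlap. Under the randomized Gap-ETH, the logarithm in Mitchell's packing lemma is the largest bound that yields a PTAS for connected regions in the plane. In three or more dimensions, or for disconnected regions, a PTAS has to use more about the regions than a logarithmic bound.

Theorem~\ref{thm:main} gives little when many regions are as large as the tour, since each of them adds $1$ to $\rho$. This includes disjoint $\alpha$-fat regions of exponentially growing size. By Theorem~\ref{thm:fat}, a treatment of those has to use that the regions themselves, and not only their cores, are disjoint.

The instances of Theorem~\ref{thm:lower} consist of thin regions. For overlapping fat regions in dimension $d\geq3$, we do not know the right power of $\rho$ in the exponent. We have also not tried to reduce the polynomial factor in the running time, which for points can be made linear \cite{mz}.

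\end{document}
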